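\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the critical point representation in the sparse stochastic block model}
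\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study the mutual information between a sparse random graph and the two communities planted in it. Dominguez and Mourrat showed that if the corresponding free energy converges, then its limit is the value of an explicit functional at a fixed point of the cavity operator. We give a short and self-contained proof of this theorem. The posterior mean of a label is a martingale as vertices, edges and revealed labels are added to the data, so there is a window in which it hardly moves. A conditional cavity computation in this window gives both the fixed point and the value. The proof needs no multioverlap concentration, no convexity, and no differentiability of the limit.
\end{abstract}

\section{Introduction}

\subsection{Informal summary of the main results}

In the two-community stochastic block model, the vertices $1,\ldots,N$ carry hidden labels $\sigma^*\in\Sigma_N:=\{-1,+1\}^N$. These have law $P_N^*:=(P^*)^{\otimes N}$, where $P^*\{1\}=p\in(0,1)$. Given the labels, each pair $\{i,j\}$ is joined independently with probability $(c+\Delta\sigma_i^*\sigma_j^*)/N$, for fixed parameters $0<|\Delta|<c$. One would like to find the limit of the mutual information per vertex between the graph and the labels. Up to a sign and an explicit constant, this is the limit of a free energy.

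The limit is known when $\Delta<0$ \cite{CKPZ, DM1} and when $p=1/2$ (see \cite{YP} and the references there). For general parameters, Dominguez and Mourrat \cite[Theorem~1.1]{DM} proved that the limit free energy, provided that it exists, is a critical value of an explicit functional. Their argument parallels that of Chen and Mourrat \cite{CM} for spin glasses. It perturbs the model by a Gaussian channel and infinitely many exponential channels, in order to apply the multioverlap concentration theorem of Barbier and Panchenko \cite{BP}. It must then show that the posterior looks the same for different system sizes. This is done by reading the law of the posterior means off the Gateaux derivative of the limit, which requires a directional convexity property and an infinite-dimensional Rademacher theorem \cite{Phelps}.

We replace all of these ingredients by one use of the pigeonhole principle. Let the data grow in $L$ steps, each of which adds some vertices, adds some edges, and reveals some labels. The posterior mean of a fixed label is a bounded martingale, so at one of the steps its mean squared increment is at most $1/L$. Throughout that step, the labels are almost independent under the posterior and their means are almost frozen. Conditionally on the data at the start of the step, the cavity computation therefore involves a single measure, namely the empirical distribution of these means. This measure is random, but we do not need it to concentrate. With high probability it is almost a fixed point, and it almost gives the right value.

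Several parts of this plan come from earlier work. Revealing a few labels to decorrelate the posterior, or \emph{pinning}, is an idea of Montanari \cite{Mon}; see also \cite{RT, CKPZ}. The pigeonhole step is an energy increment argument, as in the regularity lemma \cite{Tao}. Comparing added vertices with added edges is the scheme of Aizenman, Sims and Starr \cite{ASS}, which is combined with pinning in \cite{CKPZ} to bound the free energy by a supremum. Closest to our approach are two results on related sparse models. Montanari \cite[Theorem~2.4]{Mon} shows that the posterior marginals are asymptotically described by a mixture of fixed points; that theorem does not concern the free energy. Coja-Oghlan and Perkins \cite[Lemma~3.1 and Corollary~1.2]{CP} assume decorrelation, show that the marginals are stable under a bounded number of new constraints, and identify the free energy when the Bethe free energy converges in probability. What we add is to apply the martingale argument to the number of vertices and the edge density together with the pins. The marginals are then stable over a macroscopic window, across which the increment of the free energy is essentially deterministic.

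\subsection{Precise statement of the main results}

Let $\M_+$ be the set of finite non-negative measures on $[-1,1]$, with the topology of weak convergence. Let $\M_p$ be the subset of probability measures with mean $\bar m:=2p-1$.

We first recall the enriched model of \cite{DM}. Fix $(t,\mu)\in\Rp\times\M_+$ and $N\geq 4c$. Independently of $\sigma^*$ and of each other, we draw two families of functions $a:\Sigma_N\to(0,2c)$, which we call \emph{tests}.
\begin{itemize}
\item There is a Poisson number, with mean $t\binom N2$, of tests $a(\sigma)=c+\Delta\sigma_i\sigma_j$, each with an independent uniform pair $(i,j)\in\{1,\ldots,N\}^2$.
\item For each $i\leq N$, there is a test $a(\sigma)=c+\Delta\sigma_i x$ for every point $x$ of an independent Poisson point process with intensity $N\mu$.
\end{itemize}
Given the tests and $\sigma^*$, each test succeeds independently with probability $a(\sigma^*)/N$. The enriched Hamiltonian and free energy of \cite[(1.21)--(1.22)]{DM} are
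\begin{align}
H_N^{t,\mu}(\sigma)&:=\sum_{a\text{ succeeds}}\log a(\sigma)+\sum_{a\text{ fails}}\log\Big(1-\frac{a(\sigma)}N\Big),\label{e.H}\\
\bar F_N(t,\mu)&:=\frac1N\E\log\int_{\Sigma_N}\exp H_N^{t,\mu}(\sigma)\ud P_N^*(\sigma).
\end{align}
For $\nu\in\M_+$ and $x\in[-1,1]$, we set
\begin{equation}
g(x):=(c+\Delta x)\big(\log(c+\Delta x)-1\big)\quad\text{and}\quad G_\nu(x):=\int g(xy)\ud\nu(y).
\end{equation}
The mutual information per vertex is $\frac12\E g(\sigma_1^*\sigma_2^*)-\bar F_N(1,0)+o(1)$; see \cite[Section~1.2]{DM}.

The limit is described by an inference problem with a single label. For $\lambda\in\M_+$ and a tuple $x\in[-1,1]^d$ with $d\geq0$, define $w=(w_+,w_-)$ by
\begin{equation}\label{e.w}
w_\epsilon(\lambda;x):=P^*\{\epsilon\}\exp\Big(-\int(c+\Delta\epsilon y)\ud\lambda(y)\Big)\prod_{j\leq d}(c+\Delta\epsilon x_j),\qquad\epsilon=\pm1.
\end{equation}
Sample $\epsilon^*$ from $P^*$, and then a Poisson point process $\Pi_\lambda$ with intensity $(c+\Delta\epsilon^*x)\ud\lambda(x)$. The initial condition, the functional and the cavity operator are
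\begin{align}
\psi(\lambda)&:=\E\log\big(w_+(\lambda;\Pi_\lambda)+w_-(\lambda;\Pi_\lambda)\big),\\
\Par_{t,\mu}(\nu)&:=\psi(\mu+t\nu)-\frac t2\int G_\nu\ud\nu,\\
\Gamma_{t,\mu}(\nu)&:=\mathrm{Law}\bigg(\frac{w_+(\lambda;\Pi_\lambda)-w_-(\lambda;\Pi_\lambda)}{w_+(\lambda;\Pi_\lambda)+w_-(\lambda;\Pi_\lambda)}\bigg)\quad\text{with }\lambda=\mu+t\nu.\label{e.Gamma}
\end{align}
By Bayes' formula, the ratio in \eqref{e.Gamma} equals $\E[\epsilon^*\mid\Pi_\lambda]$. Hence $\Gamma_{t,\mu}$ always takes values in $\M_p$.

\begin{theorem}\label{t.main}
Let $(t,\mu)\in\Rp\times\M_+$ and $\delta>0$. Assume that $f(s,\mu):=\lim_{N\to\infty}\bar F_N(s,\mu)$ exists for every $s\in[t,t+\delta]$. Then there is $\nu^*\in\M_p$ such that
\begin{equation}\label{e.main}
\Gamma_{t,\mu}(\nu^*)=\nu^*\quad\text{and}\quad f(t,\mu)=\Par_{t,\mu}(\nu^*).
\end{equation}
\end{theorem}

This contains \cite[Theorem~1.1]{DM}, where convergence is assumed on all of $\Rp\times\M_+$.

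\begin{remark}
The formula for $\Gamma_{t,\mu}$ printed in \cite[(1.6)]{DM} has the factor $e^{-\epsilon\bar m}$ in place of $\exp(-\Delta\epsilon\int y\ud(\mu+t\nu)(y))$. This is a misprint: for $t=0$, $\mu=0$ and $p\neq1/2$, the printed map does not take values in $\M_p$. The operator \eqref{e.Gamma} is the one used in the proofs there; see \cite[(5.2)--(5.3) and Lemma~5.6]{DM}.
\end{remark}

As a complement, the same construction identifies $\nu^*$ at points of differentiability. Write $\mathrm{Reg}(\M_+)$ for the set of measures with a smooth and strictly positive density on $[-1,1]$.

\begin{theorem}\label{t.diff}
Assume that $\bar F_N$ converges pointwise to $f$ on $\Rp\times\M_+$, and let $t\geq0$ and $\mu\in\mathrm{Reg}(\M_+)$. Assume that there is a continuous function $D$ such that, for each $\eta\in\mathrm{Reg}(\M_+)$, the map $r\mapsto f(t,\mu+r\eta)$ has derivative $\int D\ud\eta$ at $0$. Then \eqref{e.main} holds for a measure $\nu^*\in\M_p$ with $G_{\nu^*}=D$.

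Moreover, let $(\sigma^\ell)_{\ell\geq1}$ be independent samples from the posterior $\langle\cdot\rangle_{N,\beta}$ of Section~\ref{s.pinning}, in which $k=o(N)$ labels are revealed. Then $(\sigma^\ell_{k+i})_{i,\ell\geq1}$ converges in finite-dimensional distributions to the following array: draw $(x_i)_{i\geq1}$ independently from $\nu^*$, and then draw conditionally independent signs, the sign indexed by $(i,\ell)$ having mean $x_i$.
\end{theorem}

This is \cite[Theorem~1.2]{DM}, except that the statement about the spin array uses a different small modification of the model.

\subsection{Organization of the paper}

Section~\ref{s.regularity} places systems of all sizes on one probability space and records routine estimates. Section~\ref{s.pinning} contains the pigeonhole argument, and Section~\ref{s.cavity} the cavity computation. The two theorems are proved in Section~\ref{s.critical}. Besides textbook facts on Poisson processes and weak convergence, we use only the Efron--Stein inequality \cite[Theorem~3.1]{BLM}. It states that if $X$ is a square-integrable function of independent variables $\xi_1,\ldots,\xi_n$, and $X^{(j)}$ is obtained by resampling $\xi_j$, then $\Var X\leq\frac12\sum_j\E(X-X^{(j)})^2$.

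\section{Regularity properties of the free energy}\label{s.regularity}

In this section we pass to a Poisson version of the model, in which adding vertices or edges only adds information. Fix $\mu\in\M_+$ and let $(\sigma_i^*)_{i\geq1}$ be independent with law $P^*$. Given the labels, we sample the following objects independently.
\begin{itemize}
\item For each pair $\{i,j\}$ with $i\neq j$, a Poisson process $(A_{ij}(b))_{b\geq0}$ with rate $c+\Delta\sigma_i^*\sigma_j^*$. It counts the \emph{edges} between $i$ and $j$ up to time $b$.
\item For each $i$, a Poisson point process $\Lambda_i$ with intensity $(c+\Delta\sigma_i^*x)\ud\mu(x)$. Its points are the \emph{marks} at $i$.
\end{itemize}
For $0\leq k\leq n$ and $b\geq0$, let $\F^k_{n,b}$ be the $\sigma$-algebra generated by the processes $(A_{ij})_{i<j\leq n}$ up to time $b$, the marks $(\Lambda_i)_{i\leq n}$, and the labels $\sigma_1^*,\ldots,\sigma_k^*$. It increases in each of $k$, $n$ and $b$. Define
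\begin{align}
H_{n,b}(\sigma):={}&\sum_{i<j\leq n}\Big(A_{ij}(b)\log(c+\Delta\sigma_i\sigma_j)-b(c+\Delta\sigma_i\sigma_j)\Big)\notag\\
&+\sum_{i\leq n}\Big(\sum_{x\in\Lambda_i}\log(c+\Delta\sigma_ix)-\int(c+\Delta\sigma_ix)\ud\mu(x)\Big),\label{e.HPoisson}\\
Z^k_{n,b}:={}&\int_{\Sigma_n}\mathbf 1\{\sigma_i=\sigma_i^*\text{ for all }i\leq k\}\exp H_{n,b}(\sigma)\ud P_n^*(\sigma),
\end{align}
and let $\langle\cdot\rangle^k_{n,b}$ be the Gibbs average with this partition function. By Bayes' formula, it is the conditional law of $(\sigma_i^*)_{i\leq n}$ given $\F^k_{n,b}$.

\begin{lemma}\label{l.drift}
For $0\leq\beta\leq\beta'$,
\begin{equation}
\E\big[\log Z^k_{n,\beta'}-\log Z^k_{n,\beta}\mid\F^k_{n,\beta}\big]=\E\bigg[\int_\beta^{\beta'}\sum_{i<j\leq n}g\big(\langle\sigma_i\sigma_j\rangle^k_{n,b}\big)\ud b\ \Big|\ \F^k_{n,\beta}\bigg].
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\F^k_{n,b}$, put $r_{ij}:=c+\Delta\langle\sigma_i\sigma_j\rangle^k_{n,b}$, and consider the increment of $\log Z^k_{n,\cdot}$ over $[b,b+h]$. The implied constants below are deterministic and may depend on $n$. With probability $1-O(h)$ no edge arrives, and the increment is $-h\sum_{i<j}r_{ij}+O(h^2)$. With probability $hr_{ij}+O(h^2)$ the only arrival is one edge at $\{i,j\}$, and the increment is $\log r_{ij}+O(h)$. If $d\geq2$ edges arrive, the increment is $O(d)$, so these cases contribute $O(h^2)$ to the mean. The conditional mean is therefore $h\sum_{i<j}r_{ij}(\log r_{ij}-1)+O(h^2)$. We sum over a partition of $[\beta,\beta']$ and let its mesh tend to zero. The Riemann sums converge in $L^1$, since the integrand is bounded and piecewise continuous.
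\end{proof}

\begin{proposition}\label{p.compare}
For every $T<\infty$ there is $C<\infty$ such that, for all $n\geq4c$, $k\leq n$ and $s,nb\in[0,T]$,
\begin{equation}
\E\big|\log Z^k_{n,b}-n\bar F_n(s,\mu)\big|\leq C\big(\sqrt n+k+n|nb-s|\big).
\end{equation}
In particular, the function $f(\cdot,\mu)$ in Theorem~\ref{t.main} is Lipschitz continuous on $[t,t+\delta]$.
\end{proposition}

\begin{proof}
The last assertion follows by applying the bound to two values of $s$ with the same $b$. We prove the bound in three steps.
\step{1: the mean}
Consider the Hamiltonian $H_n^{s,\mu}$ in \eqref{e.H}. Discard the tests with $i=j$; there are $O(n)$ of them on average, and each contributes $O(1/n)$ in $L^1$. On average, $O(n^2)$ tests remain and $O(n)$ of them succeed. Since $\log(1-a/n)=-a/n+O(n^{-2})$, we obtain
\begin{equation*}
H_n^{s,\mu}(\sigma)=\sum_{a\text{ succeeds}}\log a(\sigma)-Y(\sigma)+R(\sigma),\qquad Y(\sigma):=\frac1n\sum_{a}a(\sigma),
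\end{equation*}
where the sums are over the remaining tests and $\E\max_\sigma|R(\sigma)|\leq C$. The tests form a Poisson point process, whose intensity $\kappa$ has mass $O(n^2)$. Hence, for each $\sigma$,
\begin{equation*}
\log\E e^{\pm\sqrt n(Y(\sigma)-\E Y(\sigma))}=\int\Big(e^{\pm a(\sigma)/\sqrt n}-1\mp\frac{a(\sigma)}{\sqrt n}\Big)\ud\kappa(a)\leq Cn.
\end{equation*}
By Jensen's inequality, $\E\max_\sigma|Y(\sigma)-\E Y(\sigma)|\leq n^{-1/2}\log(2^{n+1}e^{Cn})=O(\sqrt n)$. By Poisson thinning, the random function $\sum_{a\text{ succeeds}}\log a-\E Y$ has the law of $H_{n,b_0}$ with $b_0:=s(n-1)/n^2$. Thus $n\bar F_n(s,\mu)=\E\log Z^0_{n,b_0}+O(\sqrt n)$. By Lemma~\ref{l.drift}, replacing $b_0$ by $b$ costs $O(n^2|b-b_0|)=O(1+n|nb-s|)$.
\step{2: the fluctuations}
Write $A_{ij}(b)=Q_{ij}(b(c+\Delta\sigma_i^*\sigma_j^*))$ for independent unit-rate Poisson processes $Q_{ij}$. The blocks $\xi_j:=(\sigma_j^*,\Lambda_j,(Q_{ij})_{i<j})$ are independent, and resampling $\xi_j$ alters only the edges and marks at $j$. It therefore changes $H_{n,b}$, uniformly in $\sigma$, by at most $C$ times the number of these edges and marks before and after resampling. This number has bounded second moment because $nb\leq T$. The Efron--Stein inequality gives $\Var\log Z^0_{n,b}\leq Cn$.
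\step{3: the revealed labels}
The variable $\log(Z^0_{n,b}/Z^k_{n,b})$ is non-negative. Its mean is the conditional entropy of $(\sigma_i^*)_{i\leq k}$ given $\F^0_{n,b}$, which is at most $k\log2$.
\end{proof}

\section{Stability of the posterior through pinning}\label{s.pinning}

In this section we find the window in which the posterior is almost a fixed product measure. From now on we work under the assumption of Theorem~\ref{t.main}. Every object depends on a large integer $L$, and limits are taken as $L\to\infty$ unless stated otherwise. We write
\begin{equation*}
X\approx Y\quad\text{if}\quad\E|X-Y|\to0.
\end{equation*}
This relation is preserved by conditional expectations.

For an integer $M$ to be chosen and $0\leq\ell\leq L$, set
\begin{equation}
n_\ell:=(L^2+\ell)M,\qquad\beta_\ell:=\frac{t\,n_\ell}{n_0^2},\qquad k_\ell:=\ell L.
\end{equation}
With this choice, increasing the size and increasing the time lead to the same edge density: for $\ell<L$,
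\begin{equation*}
n_{\ell+1}\beta_\ell=n_\ell\beta_{\ell+1}=t_\ell:=t\Big(1+\frac{\ell}{L^2}\Big)\Big(1+\frac{\ell+1}{L^2}\Big).
\end{equation*}
The number $t_\ell$ does not depend on $M$. It lies in $[t,t(1+1/L)^2]$, which is contained in $[t,t+\delta]$ for large $L$. Let $M\to\infty$ with $L$ fixed. By Proposition~\ref{p.compare}, the two logarithms in \eqref{e.choice} below, divided by $M$, converge in $L^1$ to $(L^2+\ell+1)f(t_\ell,\mu)$ and $(L^2+\ell)f(t_\ell,\mu)$. We can thus fix $M=M(L)\geq L$ such that
\begin{equation}\label{e.choice}
\E\Big|\frac1M\Big(\log Z^{k_\ell}_{n_{\ell+1},\beta_\ell}-\log Z^{k_\ell}_{n_\ell,\beta_{\ell+1}}\Big)-f(t_\ell,\mu)\Big|\leq\frac1L\quad\text{for all }\ell<L.
\end{equation}

The $\sigma$-algebras $\F_\ell:=\F^{k_\ell}_{n_\ell,\beta_\ell}$ increase with $\ell$. The vertex $v:=n_0$ belongs to all of these systems, and its label is never revealed. The martingale $\E[\sigma_v^*\mid\F_\ell]$ is bounded by $1$ and has orthogonal increments. Hence there is a deterministic $\ell<L$ such that
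\begin{equation}\label{e.pigeon}
\E\big(\E[\sigma_v^*\mid\F_{\ell+1}]-\E[\sigma_v^*\mid\F_\ell]\big)^2\leq\frac1L.
\end{equation}
We fix this $\ell$ and abbreviate
\begin{equation*}
N:=n_\ell,\quad k:=k_\ell,\quad\beta:=\beta_\ell,\quad\beta':=\beta_{\ell+1},\quad\F:=\F_\ell,\quad\F':=\F_{\ell+1}.
\end{equation*}
The superscript $k$ will be omitted from $Z^k_{n,b}$, $\F^k_{n,b}$ and $\langle\cdot\rangle^k_{n,b}$. By construction,
\begin{equation}\label{e.scales}
N\beta\to t,\qquad\frac{k+M}{N}\to0,\qquad\frac{\beta'-\beta}{M}\binom N2\to\frac t2.
\end{equation}
By \eqref{e.choice} and the continuity of $f(\cdot,\mu)$,
\begin{equation}\label{e.increment}
\frac1M\big(\log Z_{N+M,\beta}-\log Z_{N,\beta'}\big)\approx f(t,\mu).
\end{equation}
Our candidate for $\nu^*$ is the $\F$-measurable random measure
\begin{equation}
\nu_L:=\frac1{|V|}\sum_{i\in V}\delta_{m_i},\quad\text{where }V:=\{k+1,\ldots,N\}\text{ and }m_i:=\E[\sigma_i^*\mid\F]\text{ for }i\geq1.
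\end{equation}

\begin{lemma}\label{l.stable}
For all $N\leq n\leq N+M$, $b\in[\beta,\beta']$, and $S\subset V$ with $|S|\leq L$,
\begin{equation}\label{e.stable}
\E\Big|\Big\langle\prod_{i\in S}\sigma_i\Big\rangle_{n,b}-\prod_{i\in S}m_i\Big|\leq\frac{|S|}{\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
The model is invariant in law under permutations of $V$, so the left side depends on $S$ only through $d=|S|$. Call it $e_d$, and note that $e_0=0$. For $1\leq d\leq L$, take $S=U\cup\{v\}$ with $U:=\{k+1,\ldots,k+d-1\}$, and write $\sigma_U:=\prod_{i\in U}\sigma_i$. Since $\F\subset\F_{n,b}\subset\F'$ and $\sigma_U^*$ is $\F'$-measurable,
\begin{equation*}
\langle\sigma_U\sigma_v\rangle_{n,b}-m_v\langle\sigma_U\rangle_{n,b}=\E\big[\sigma_U^*\big(\E[\sigma_v^*\mid\F']-m_v\big)\mid\F_{n,b}\big].
\end{equation*}
By \eqref{e.pigeon}, the right side has $L^1$ norm at most $L^{-1/2}$. As $|m_v|\leq1$, this gives $e_d\leq e_{d-1}+L^{-1/2}$.
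\end{proof}

\section{Cavity computation}\label{s.cavity}

In this section we compare each of the two partition functions in \eqref{e.increment} with $Z_{N,\beta}$, conditionally on $\F$. We first add the edges.

\begin{lemma}\label{l.edges}
We have
\begin{equation}
\frac1M\E\big[\log Z_{N,\beta'}-\log Z_{N,\beta}\mid\F\big]\approx\frac t2\int G_{\nu_L}\ud\nu_L.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l.drift}. The function $g$ is bounded and Lipschitz. By Lemma~\ref{l.stable}, we have $g(\langle\sigma_i\sigma_j\rangle_{N,b})\approx g(m_im_j)$ uniformly over $b\in[\beta,\beta']$ and distinct $i,j\in V$. Such pairs make up all but a vanishing fraction of $\{1,\ldots,N\}^2$ and of $V^2$, so the claim follows from \eqref{e.scales}.
\end{proof}

Before adding vertices, we put $\psi$ and $\Gamma_{t,\mu}$ in a common form. For $w\in(0,\infty)^2$, let
\begin{equation*}
h_0(w):=\log(w_++w_-),\qquad h_q(w):=\Big(\frac{w_+-w_-}{w_++w_-}\Big)^q\quad\text{for integers }q\geq1,
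\end{equation*}
and let $\widehat h_q(w):=(w_++w_-)h_q(w)$. If $\Pi$ is a Poisson point process whose intensity $\kappa$ has finite mass $|\kappa|$, then
\begin{equation}\label{e.poisson}
\E\Phi(\Pi)=e^{-|\kappa|}\sum_{d\geq0}\frac1{d!}\int\Phi(x)\ud\kappa^{\otimes d}(x).
\end{equation}
Applying this to $\Pi_\lambda$ and averaging over $\epsilon^*$ gives
\begin{equation}\label{e.T}
T_q(\lambda):=\E h_q\big(w(\lambda;\Pi_\lambda)\big)=\sum_{d\geq0}\frac1{d!}\int\widehat h_q\big(w(\lambda;x)\big)\ud\lambda^{\otimes d}(x).
\end{equation}
Thus $T_0=\psi$, and $T_q(\mu+t\nu)$ is the $q$-th moment of $\Gamma_{t,\mu}(\nu)$ when $q\geq1$. For $\lambda$ of bounded mass,
\begin{equation}\label{e.box}
w(\lambda;x)\in[C^{-d-1},C^{d+1}]^2\quad\text{for all }x\in[-1,1]^d,
\end{equation}
so the $d$-th term of \eqref{e.T} is bounded by $C_1^{d+1}/d!$ for some constant $C_1$. Each term is continuous in $\lambda$. Hence $T_q$ is continuous on $\M_+$, and uniformly continuous on each compact set $\{|\lambda|\leq K\}$. In particular, $\Par_{t,\mu}$ is continuous.

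\begin{lemma}\label{l.vertex}
For each $q\geq1$, uniformly over $N\leq n<N+M$,
\begin{align}
\E\big[\log Z_{n+1,\beta}-\log Z_{n,\beta}\mid\F\big]&\approx\psi(\mu+t\nu_L),\label{e.vertex.value}\\
\E\big[\big(\langle\sigma_{n+1}\rangle_{n+1,\beta}\big)^q\mid\F\big]&\approx T_q(\mu+t\nu_L).\label{e.vertex.moment}
\end{align}
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for $\langle\cdot\rangle_{n,\beta}$. We first derive an exact formula similar to \eqref{e.T}, and then compare the two term by term.
\step{1: an exact formula}
Let $\Omega$ be the disjoint union of the interval $[-1,1]$ and the vertex set $\{1,\ldots,n\}$. Let $\rho$ be the measure on $\Omega$ that equals $\mu$ on the interval and gives mass $\beta$ to each vertex. Its mass is bounded, by \eqref{e.scales}. For $y\in[-1,1]^n$ and $z\in\Omega$, put $y_z:=y_i$ if $z$ is the vertex $i$, and $y_z:=z$ if $z$ lies in the interval. The image of $\rho$ under $z\mapsto y_z$ is
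\begin{equation*}
\lambda_y:=\mu+\beta\sum_{i\leq n}\delta_{y_i}.
\end{equation*}
For $\z\in\Omega^d$, we write $y_\z:=(y_{z_1},\ldots,y_{z_d})$ and $W(\z):=\langle w(\lambda_\sigma;\sigma_\z)\rangle$.

Let $\Xi$ list the marks at the vertex $n+1$ and its neighbors in $\{1,\ldots,n\}$ at time $\beta$, with multiplicity. By \eqref{e.HPoisson}, the configurations with $\sigma_{n+1}=\epsilon$ contribute $Z_{n,\beta}W_\epsilon(\Xi)$ to $Z_{n+1,\beta}$. The variables being averaged in \eqref{e.vertex.value} and \eqref{e.vertex.moment} are therefore $h_0(W(\Xi))$ and $h_q(W(\Xi))$. Given $\F_{n,\beta}$ and all the labels, $\Xi$ is a Poisson point process on $\Omega$ with intensity $(c+\Delta\sigma^*_{n+1}\sigma^*_z)\ud\rho(z)$. Given $\F_{n,\beta}$, the first $n$ labels have law $\langle\cdot\rangle$, and $\sigma^*_{n+1}$ is independent of them with law $P^*$. So \eqref{e.poisson} gives, for every $q\geq0$,
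\begin{equation}\label{e.exact}
\E\big[h_q(W(\Xi))\mid\F_{n,\beta}\big]=\sum_{d\geq0}\frac1{d!}\int\widehat h_q\big(W(\z)\big)\ud\rho^{\otimes d}(\z).
\end{equation}
Since $\F\subset\F_{n,\beta}$, it suffices to show that this is $\approx T_q(\mu+t\nu_L)$.
\step{2: replacing the spins by their means}
Let $m:=(m_i)_{i\leq n}$. If we replace $W(\z)$ by $w(\lambda_m;m_\z)$, then the series \eqref{e.exact} becomes $T_q(\lambda_m)$. By \eqref{e.scales}, the total variation of $\lambda_m-(\mu+t\nu_L)$ is bounded by a deterministic $o(1)$, so $T_q(\lambda_m)\approx T_q(\mu+t\nu_L)$.

It remains to justify the replacement. Both $W(\z)$ and $w(\lambda_m;m_\z)$ lie in the square \eqref{e.box}. The tails of both series are thus uniformly small, and $\widehat h_q$ is Lipschitz on that square. So we only need to show that, for each fixed $d$,
\begin{equation}\label{e.goal}
\int\E\big|\langle w(\lambda_\sigma;\sigma_\z)\rangle-w(\lambda_m;m_\z)\big|\ud\rho^{\otimes d}(\z)\to0.
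\end{equation}
By \eqref{e.w}, replacing $\lambda_\sigma$ by $\lambda_m$ costs at most a constant depending on $d$ times
\begin{equation*}
\beta\E\Big\langle\Big|\sum_{i\leq n}(\sigma_i-m_i)\Big|\Big\rangle=\beta\E\Big|\sum_{i\leq n}\sigma_i^*-\E\Big[\sum_{i\leq n}\sigma_i^*\ \Big|\ \F\Big]\Big|\leq\beta\Big(\Var\sum_{i\leq n}\sigma_i^*\Big)^{1/2}\leq\beta\sqrt n\to0.
\end{equation*}
We are left to compare $\langle\prod_{j\leq d}(c+\Delta\epsilon\sigma_{z_j})\rangle$ with $\prod_{j\leq d}(c+\Delta\epsilon m_{z_j})$. Suppose that the vertices appearing in $\z$ are distinct and belong to $V$. Expanding the products and applying Lemma~\ref{l.stable} then bounds the $L^1$ distance by $O(L^{-1/2})$. The other tuples have $\rho^{\otimes d}$-measure $O(\beta(k+M)+\beta^2n)$, which tends to zero by \eqref{e.scales}. This proves \eqref{e.goal}, and all the bounds are uniform in $n$.
\end{proof}

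\section{Critical point representation}\label{s.critical}

In this section we deduce the two theorems from the cavity computation.

\begin{proof}[Proof of Theorem~\ref{t.main}]
We show that $\nu_L$ almost satisfies each equation in \eqref{e.main}, and then pass to the limit.
\step{1: the value}
Condition \eqref{e.increment} on $\F$. Summing \eqref{e.vertex.value} over $n$ and subtracting the estimate of Lemma~\ref{l.edges} gives
\begin{equation}\label{e.value}
f(t,\mu)\approx\frac1M\E\Big[\log\frac{Z_{N+M,\beta}}{Z_{N,\beta}}\ \Big|\ \F\Big]-\frac1M\E\Big[\log\frac{Z_{N,\beta'}}{Z_{N,\beta}}\ \Big|\ \F\Big]\approx\Par_{t,\mu}(\nu_L).
\end{equation}
\step{2: the fixed point equation}
Fix $q\geq1$. On the compact space of probability measures on $[-1,1]$, consider the continuous function
\begin{equation*}
u_q(\nu):=T_q(\mu+t\nu)-\int x^q\ud\nu(x).
\end{equation*}
Let $m_i':=\langle\sigma_i\rangle_{N+1,\beta}$, and let $\nu_L'$ be the empirical measure of the exchangeable family $(m_i')_{k<i\leq N+1}$. Lemma~\ref{l.stable} gives $\E|m_i'-m_i|\leq L^{-1/2}$ for $i\in V$. The Wasserstein distance between $\nu_L$ and $\nu_L'$ therefore tends to zero in mean, and $\Phi(\nu_L)\approx\Phi(\nu_L')$ for every continuous $\Phi$. Using \eqref{e.vertex.moment} in the first line and exchangeability in the third, we obtain
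\begin{align*}
\E\big[u_q(\nu_L)\,T_q(\mu+t\nu_L)\big]&=\E\big[u_q(\nu_L)\,(m'_{N+1})^q\big]+o(1)\\
&=\E\big[u_q(\nu_L')\,(m'_{N+1})^q\big]+o(1)\\
&=\E\Big[u_q(\nu_L')\int x^q\ud\nu_L'(x)\Big]+o(1)\\
&=\E\Big[u_q(\nu_L)\int x^q\ud\nu_L(x)\Big]+o(1).
\end{align*}
In other words, $\E u_q(\nu_L)^2\to0$.
\step{3: passing to the limit}
By compactness, $\nu_L$ converges in law along a subsequence to a random probability measure $\nu$. By Steps 1 and 2 and continuity, almost surely $\Par_{t,\mu}(\nu)=f(t,\mu)$ and $u_q(\nu)=0$ for all $q\geq1$. Let $\nu^*$ be any realization with these properties. The measures $\nu^*$ and $\Gamma_{t,\mu}(\nu^*)$ on $[-1,1]$ have the same moments, so $\nu^*=\Gamma_{t,\mu}(\nu^*)\in\M_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.diff}]
Let $\nu$ be any subsequential limit in law of $\nu_L$. We have just seen that it satisfies \eqref{e.main} almost surely. Fix $\eta\in\mathrm{Reg}(\M_+)$ and $r>0$ with $\mu-r\eta\in\M_+$. In the system with parameters $(N,\beta,k)$, let the marks arrive over a time $s\in[-r,r]$, so that those present at time $s$ correspond to the measure $\mu+s\eta$. Denote the resulting filtration, partition function and posterior means by $\G_s$, $Z(s)$ and $m_i(s)$, so that $m_i(0)=m_i$. The proof of Lemma~\ref{l.drift}, with marks in place of edges, shows that $\log Z(s)$ has drift $\sum_{i\leq N}G_\eta(m_i(s))$. Each $m_i(s)$ is a martingale, and $G_\eta$ is convex because $g$ is. Jensen's inequality therefore gives
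\begin{equation*}
\E\big[\log Z(r)-\log Z(0)\mid\G_0\big]\geq r\sum_{i\leq N}G_\eta(m_i),\qquad\E\big[\log Z(0)-\log Z(-r)\big]\leq r\E\sum_{i\leq N}G_\eta(m_i).
\end{equation*}
By Proposition~\ref{p.compare} and \eqref{e.scales}, we have $N^{-1}\log Z(s)\approx f(t,\mu+s\eta)$. Divide by $rN$, let $L\to\infty$ along the subsequence, and then let $r\to0$. Since $\int G_\eta\ud\nu=\int G_\nu\ud\eta$, we find that
\begin{equation*}
\int G_\nu\ud\eta\leq\int D\ud\eta\quad\text{almost surely},\qquad\text{and}\qquad\E\int G_\nu\ud\eta\geq\int D\ud\eta.
\end{equation*}
Equality thus holds almost surely. Taking $\eta$ with density $2+x^j$ for each $j\geq0$ shows that $G_\nu=D$ almost surely. For $j\geq2$, the $j$-th Taylor coefficient of $G_\nu$ at $0$ is $\frac{c(-\Delta/c)^j}{j(j-1)}\int x^j\ud\nu(x)$, and the mean of $\nu$ is $\bar m$. Hence $D$ determines $\nu$. It follows that $\nu_L$ converges in probability to a deterministic measure $\nu^*$, which satisfies \eqref{e.main} and $G_{\nu^*}=D$.

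Finally, by exchangeability, $(m_{k+1},\ldots,m_{k+d})$ has the law of a sample without replacement from $(m_i)_{i\in V}$. It therefore converges in law to $(x_1,\ldots,x_d)$. For finite sets $S_1,\ldots,S_q$ of positive integers, Lemma~\ref{l.stable} now gives
\begin{equation*}
\E\prod_{\ell\leq q}\Big\langle\prod_{i\in S_\ell}\sigma_{k+i}\Big\rangle_{N,\beta}=\E\prod_{\ell\leq q}\prod_{i\in S_\ell}m_{k+i}+o(1)\longrightarrow\E\prod_{\ell\leq q}\prod_{i\in S_\ell}x_i.
\end{equation*}
These moments determine the finite-dimensional distributions of an array of signs.
\end{proof}

\end{document}
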